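# Short Proofs of Safety and Exactness in Integrated Ad Delivery Planning

Claude

*Autonomous unpublished manuscript*

Suppose that a publisher must divide an uncertain supply of impressions between guaranteed contracts and a spot market. Shen, Li, Chen, and Pan (2021) prove two theorems about this problem: a robust model safely approximates their chance-constrained model, and its reach constraint has an exact linear relaxation. We give short proofs based on one observation: for a fixed plan, the active piece of the reach approximation does not depend on the supply. Supplies are assumed to be independent, symmetric, and bounded, with range endpoints equal to zero or at least one. The exactness theorem and the delivery and reach parts of the safety theorem are proved in full. The revenue part is proved for every upper bound on the worst-case conditional value-at-risk. This covers any semidefinite program that certifies a quadratic majorant of the excess loss, although we have not checked the particular matrix blocks that the original article defers to its e-companion. We also give a closed-form revenue guarantee that needs no semidefinite program.

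*Key words*: display advertising, chance constraints, budgeted uncertainty, safe approximation, perfect formulation

## 1. Introduction

A publisher of display ads promises impressions and audience reach to some advertisers and sells what remains to others. It has to plan both allocations before it knows how much traffic will arrive. Shen et al. (2021), henceforth SLCP, show how to compute such a plan by linear programming while retaining probabilistic guarantees.

### 1.1. The Existing Guarantees

SLCP replace a distributionally robust chance-constrained program, ADP-0, by a robust program, ADP-1. Their Theorem 2 (Safe Approximation) states that an optimal plan of ADP-1 is feasible for ADP-0 when paired with a revenue level computed from a semidefinite program (SDP). Their Theorem 3 (Perfect Formulation) states that the mixed-integer program inside the reach constraint of ADP-1 has no relaxation gap.

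### 1.2. Difficulties in the Existing Approach

In ADP-1, the reach on each viewer segment is a minimum of several affine functions of the supply. The tail bound of Bertsimas and Sim (2004) concerns affine functions and can fail for sums of such minima. The linear relaxation can also fail to be exact for such sums when the uncertainty budget is fractional. Remark 4 illustrates both failures, so both theorems must depend on some special property of reach.

### 1.3. Our Method and Contributions

The property is that the minimum is attained by the same affine function at every supply level. Once the plan is fixed, the approximate reach is therefore affine in the supply. We use this as follows.

(1) We prove the safety theorem for every feasible plan of ADP-1. Reach and delivery become two instances of one tail bound, which we prove by a short induction. Revenue is handled by the inequalities of Jensen and Markov. The proof uses no duality and no imported tail bound.

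(2) We prove the exactness theorem for every real budget by moving all weight to the active piece. No analysis of extreme points is needed, and the optimal value comes out in closed form.

(3) We add an explicit revenue guarantee that can be used without solving an SDP.

No lemma of SLCP is used. One limitation should be stated plainly. The e-companion of SLCP, which contains their proofs and the entries of their SDP, was not available to us. Our comparison is thus with the development in their main text, and we know of no later proof. Our revenue statement applies to their specific SDP provided that its constraints have the standard meaning, condition (9) below.

Section 2 discusses related work. Sections 3 and 4 state the safety and exactness results, and Section 5 concludes. The proofs are in the appendix.

## 2. Literature Review

The first relevant line of work concerns ad planning. Turner (2012) studies guaranteed targeted advertising with reach as a performance measure, and Deza et al. (2015) use chance constraints for guaranteed contracts. The models considered here are those of SLCP. Their Remark 1 records that expected reach is concave in the supply and in the allocation separately, and Lemma 1 below starts from these two facts. Their main text does not state that the active piece is independent of the supply. We cannot exclude that their e-companion uses this.

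The second line concerns tails of bounded symmetric sums. Lemma 2 is the binomial bound of Bertsimas and Sim (2004). Dzindzalieta et al. (2012) give the sharp comparison of such sums with the simple random walk. Induction on the number of summands appears in both papers, and we borrow it. Our variation is to run the induction directly on the robust protection level, which removes the preliminary reduction to coefficients in $[0,1]$.

The third line concerns robust sums of piecewise linear functions (Gorissen and den Hertog 2013). The linear relaxation in Section 4 follows Ardestani-Jaafari and Delage (2016), who give conditions for its exactness. SLCP extend exactness to general budgets for the reach constraint.

Finally, our treatment of revenue combines known tools. These are conditional value-at-risk (CVaR) as a safe approximation (Rockafellar and Uryasev 2000, Nemirovski and Shapiro 2006), quadratic majorants (Zymler et al. 2013), and comparison with two-point distributions (Madansky 1959; see also Postek et al. 2018). The closed-form guarantee uses the bounds of Scarf (1958) and McDiarmid (1989).

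## 3. Model

### 3.1. Problem Definition

Let $\mathcal V$, $\mathcal J$, and $\mathcal W$ be finite sets of viewer segments, guaranteed campaigns, and spot campaigns. Campaign $j\in\mathcal J$ targets a nonempty set $\mathcal V_j\subseteq\mathcal V$ and requires $D_j$ impressions and reach $R_j$. Campaign $w\in\mathcal W$ targets $\mathcal V_w\subseteq\mathcal V$, has budget $B_w$, and pays $e_{vw}\ge0$ per impression. A page has $\varphi\ge1$ slots, and segment $v$ has $N_v\ge1$ members.

A *plan* $\boldsymbol p$ gives nonnegative shares $p_{vj}$ and $p_{vw}$ of each segment to the campaigns that target it. The shares of each segment sum to at most one.

**Assumption 1.** *The supplies are $\tilde s_v=\mu_v+\hat s_v\xi_v$, where $\hat s_v>0$ and the $\xi_v$ are independent and symmetrically distributed in $[-1,1]$.*

Let $\mathcal D$ be the set of all such distributions. Throughout, $\boldsymbol\sigma$ denotes a vector of independent uniform signs.

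**Assumption 2.** *Each endpoint $s_v^\pm=\mu_v\pm\hat s_v$ is zero or at least one.*

This is natural because supply counts page views. We use it only to obtain the concavity in the allocation that SLCP assert in their Remark 1. Remark 3 shows that it cannot simply be dropped.

In one page view from segment $v$, a given member misses a campaign that holds share $p$ with probability
$$\rho_v(p)=1-\frac{1-(1-p)^\varphi}{N_v}\in[0,1].$$
The expected reach at supply $s$ is accordingly
$$f_v(s,p)=N_v-N_v\,\rho_v(p)^s,$$
with the convention $0^0=1$.

### 3.2. Model Formulation

Fix risk levels $\varepsilon,\varepsilon_j^d,\varepsilon_j^r\in(0,1)$. Model **ADP-0** maximizes $t$ over pairs $(\boldsymbol p,t)$ such that, for every $\mathbb P\in\mathcal D$ and $j\in\mathcal J$,
$$\mathbb P\Big\{\sum_{w\in\mathcal W}\min\Big(\sum_{v\in\mathcal V_w}\varphi e_{vw}\tilde s_vp_{vw},\,B_w\Big)\ge t\Big\}\ge1-\varepsilon,\tag{1}$$
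$$\mathbb P\Big\{\sum_{v\in\mathcal V_j}\varphi\tilde s_vp_{vj}\ge D_j\Big\}\ge1-\varepsilon_j^d,\tag{2}$$
$$\mathbb P\Big\{\sum_{v\in\mathcal V_j}f_v(\tilde s_v,p_{vj})\ge R_j\Big\}\ge1-\varepsilon_j^r.\tag{3}$$
These are the revenue, delivery, and reach constraints.

**Reach Approximation.** First interpolate $f_v$ in the supply:
$$F_v(\eta,p)=\tfrac{1-\eta}{2}f_v(s_v^-,p)+\tfrac{1+\eta}{2}f_v(s_v^+,p),\qquad \eta\in[-1,1].$$
Next fix breakpoints $0=\hat p_v^1<\dots<\hat p_v^L=1$. For $l\in\mathcal L=\{1,\dots,L-1\}$, let $h_v^l(\eta,\cdot)$ be the affine function that agrees with $F_v(\eta,\cdot)$ at $\hat p_v^l$ and $\hat p_v^{l+1}$. It is also affine in $\eta$, so we write
$$h_v^l(\eta,p)=a_v^l(p)\,\eta+b_v^l(p).$$

These are exactly the coefficients $a_v^l$ and $b_v^l$ of SLCP. In their notation, $F_v=f_v^1(p)s+f_v^2(p)$ at $s=\mu_v+\hat s_v\eta$. The lines $\alpha_v^lp+\beta_v^l$ and $\gamma_v^lp+\delta_v^l$ interpolate $f_v^1$ and $f_v^2$ at the same two breakpoints.

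**Uncertainty Budgets.** Let $U$ be uniform on $[0,1]$ and independent of $\boldsymbol\sigma$. For $n\ge0$ and $\Gamma\ge0$, put
$$g(n,\Gamma)=\Pr\{\sigma_1+\dots+\sigma_n+2U\ge\Gamma\}.$$
For $\Gamma\in[1,n]$ and $\theta=(\Gamma+n)/2$, conditioning on the number of positive signs gives
$$g(n,\Gamma)=2^{-n}\Big[(1-\theta+\lfloor\theta\rfloor)\binom{n}{\lfloor\theta\rfloor}+\sum_{m>\lfloor\theta\rfloor}\binom nm\Big],$$
which is the function used by SLCP.

Let $g^{-1}(n,\varepsilon)$ be the least $\Gamma\in[1,n]$ with $g(n,\Gamma)\le\varepsilon$ if $\varepsilon\ge2^{-n}$, and let it be $n$ otherwise. Set $\Gamma_j^d=g^{-1}(|\mathcal V_j|,\varepsilon_j^d)$, $\Gamma_j^r=g^{-1}(|\mathcal V_j|,\varepsilon_j^r)$, and
$$\mathcal F_j(\Gamma)=\Big\{\boldsymbol\eta\in[-1,0]^{\mathcal V_j}:\ \sum_v\eta_v\ge-\Gamma\Big\}.$$

A plan is feasible for **ADP-1** if, for every $j\in\mathcal J$,
$$\min_{\boldsymbol\eta\in\mathcal F_j(\Gamma_j^d)}\ \sum_{v\in\mathcal V_j}\varphi(\mu_v+\hat s_v\eta_v)p_{vj}\ge D_j,\tag{4}$$
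$$Q_j(\boldsymbol p):=\min_{\boldsymbol\eta\in\mathcal F_j(\Gamma_j^r)}\ \sum_{v\in\mathcal V_j}\min_{l\in\mathcal L}h_v^l(\eta_v,p_{vj})\ge R_j.\tag{5}$$
The objective of ADP-1 is a worst-case spot revenue. It plays no role below, because our results hold for all feasible plans.

### 3.3. Safe Approximation

We begin with the observation that drives both theorems.

**Lemma 1 (Common Active Piece).** *Let Assumption 2 hold. Fix $v$ and $p\in[0,1]$, and choose $k\in\mathcal L$ with $\hat p_v^k\le p\le\hat p_v^{k+1}$. Then $a_v^k(p)\ge0$, and for every $\eta\in[-1,1]$,*
$$\min_{l\in\mathcal L}h_v^l(\eta,p)=h_v^k(\eta,p)\le f_v(\mu_v+\hat s_v\eta,\,p).$$

Since $k$ depends on $p$ alone, constraint (5) has the same form as constraint (4). For $\boldsymbol d\in\mathbb R_+^n$ and $\Gamma\ge0$, define the protection level
$$H(\boldsymbol d,\Gamma)=\max\Big\{\boldsymbol d^\top\boldsymbol u:\ \boldsymbol u\in[0,1]^n,\ \sum_iu_i\le\Gamma\Big\}.\tag{6}$$

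**Lemma 2 (Violation Bound).** *If $\xi_1,\dots,\xi_n$ are independent and symmetric in $[-1,1]$, then*
$$\mathbb P\{\boldsymbol d^\top\boldsymbol\xi<-H(\boldsymbol d,\Gamma)\}\le g(n,\Gamma).$$
*For $\Gamma=g^{-1}(n,\varepsilon)$, this probability is at most $\varepsilon$.*

We turn to revenue. For a given plan, put $\kappa_{vw}=\varphi e_{vw}\hat s_vp_{vw}$ if $v\in\mathcal V_w$, and $\kappa_{vw}=0$ otherwise. Define
$$c_w=\sum_{v\in\mathcal V_w}\varphi e_{vw}\mu_vp_{vw},\qquad C=\sum_wc_w,\qquad x_w(\boldsymbol\xi)=\sum_v\kappa_{vw}\xi_v,\qquad \Sigma_{ww'}=\sum_v\kappa_{vw}\kappa_{vw'}.$$
The revenue in (1) equals $C-\ell(\boldsymbol\xi)$, where the loss
$$\ell(\boldsymbol\xi)=\sum_w\max\{-x_w(\boldsymbol\xi),\,c_w-B_w\}\tag{7}$$
is convex. Let
$$T_0=\inf_{z\in\mathbb R}\big\{\varepsilon z+\mathbb E(\ell(\boldsymbol\sigma)-z)^+\big\}.\tag{8}$$

SLCP take the revenue level $t^*=C-T/\varepsilon$, where $T$ is the optimal value of an SDP with objective $\varepsilon z+\psi+\langle\boldsymbol\Sigma,\boldsymbol X\rangle$. We call $(z,\psi,\boldsymbol X)$ a *certificate* if, for some vector $\boldsymbol\nu$,
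$$\psi+\boldsymbol\nu^\top\boldsymbol x(\boldsymbol\xi)+\boldsymbol x(\boldsymbol\xi)^\top\boldsymbol X\boldsymbol x(\boldsymbol\xi)\ \ge\ (\ell(\boldsymbol\xi)-z)^+\qquad\text{for all }\boldsymbol\xi\in\{-1,1\}^{\mathcal V}.\tag{9}$$
In the standard construction of such an SDP, the matrix inequalities enforce this majorization on a set containing the whole support. We need it only at the vertices.

**Theorem 1 (Safe Approximation).** *Let Assumptions 1 and 2 hold, and let $\boldsymbol p$ be feasible for ADP-1. Then $(\boldsymbol p,\,C-T/\varepsilon)$ is feasible for ADP-0 for every $T\ge T_0$. In particular, $T$ may be the optimal value of any feasible program that minimizes $\varepsilon z+\psi+\langle\boldsymbol\Sigma,\boldsymbol X\rangle$ under constraints implying (9).*

**Remark 1.** Recall that $\mathrm{CVaR}_\varepsilon(Y)=\inf_z\{z+\mathbb E(Y-z)^+/\varepsilon\}$. The law of $\boldsymbol\sigma$ is admissible under Assumption 1, so inequality (11) in the appendix shows that $T_0/\varepsilon$ is exactly the worst-case CVaR of the loss over $\mathcal D$. Theorem 1 therefore covers every revenue level obtained by bounding the worst-case CVaR over $\mathcal D$ or over a larger set, however that bound is computed.

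We do not claim that $T_0$ is easy to compute. The next guarantee is explicit.

**Proposition 1 (Closed-Form Revenue).** *Under Assumption 1, every plan satisfies (1) with*
$$t^\circ=\frac12\sum_w\Big[c_w+B_w-\sqrt{(c_w-B_w)^2+\Sigma_{ww}}\Big]-\sqrt{2\ln(1/\varepsilon)\;\mathbf 1^\top\boldsymbol\Sigma\mathbf 1}.$$
*If Assumption 2 also holds and $\boldsymbol p$ is feasible for ADP-1, then $(\boldsymbol p,t^\circ)$ is feasible for ADP-0.*

**Remark 2.** We claim no ordering between $t^\circ$ and the level in Theorem 1. Both are safe, so the publisher may use the larger.

**Remark 3.** Without Assumption 2, the reach guarantee can fail. Take one segment with $\varphi=1$, $N_v=2$, $s_v^-=1/2$, $s_v^+=1$, and $L=2$. Let $R_j=f_v(1/2,1)/2$ and $\varepsilon_j^r=1/4$. The share $p=1/2$ satisfies (5). However, $f_v(1/2,\cdot)$ is strictly convex and vanishes at zero, so $f_v(1/2,1/2)<R_j$. Under the two-point distribution, the reach falls short with probability $1/2$.

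## 4. Model Transformation

Fix a plan and a campaign $j$. Write $a_v^l=a_v^l(p_{vj})$, $b_v^l=b_v^l(p_{vj})$, and $\Gamma=\Gamma_j^r$. Let $k_v$ be the index given by Lemma 1 for $p=p_{vj}$.

SLCP express $Q_j(\boldsymbol p)$ with binary variables $y_v^l$ that select one piece per segment. Substituting $\Delta_v^l$ for $y_v^l\eta_v$ and dropping integrality gives the linear program
$$\begin{aligned}\min\ &\sum_{v\in\mathcal V_j}\sum_{l\in\mathcal L}\big(a_v^l\Delta_v^l+b_v^ly_v^l\big)\\ \text{s.t. }&\sum_{l}y_v^l=1\ \ \forall v,\qquad \sum_{v}\sum_l\Delta_v^l\ge-\Gamma,\\ &-y_v^l\le\Delta_v^l\le0,\quad y_v^l\ge0\ \ \forall v,l.\end{aligned}\tag{10}$$

**Theorem 2 (Perfect Formulation).** *Let Assumption 2 hold. For every plan and every real budget $\Gamma\ge0$ used in both (5) and (10), program (10) has an optimal solution with binary $\boldsymbol y$. Its optimal value is*
$$Q_j(\boldsymbol p)=\sum_{v\in\mathcal V_j}b_v^{k_v}-H\big((a_v^{k_v})_{v\in\mathcal V_j},\,\Gamma\big).$$

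This contains Theorem 3 of SLCP.

**Remark 4.** Both theorems fail for general pieces. Suppose that every segment has the two pieces $0$ and $2\eta+1$, which cross at $\eta=-1/2$.

With two segments and $\Gamma=3/2$, the minimum in (5) is $-1$. Program (10) reaches $-3/2$ by taking $y=3/4$ and $\Delta=-3/4$ on the second piece of each segment.

With $n$ segments and a fixed risk level, the minimum in (5) is at least $-\Gamma$, where $\Gamma=O(\sqrt n)$. The random sum $\sum_v\min\{0,2\sigma_v+1\}$ instead concentrates near $-n/2$. Lemma 1 excludes the crossing that causes both failures.

## 5. Conclusions

The safety of the reach constraint and the exactness of its relaxation have one cause. Interpolating in the supply preserves concavity in the allocation, so the plan alone determines the active piece. Under Assumptions 1 and 2, a tail bound for affine functions then gives the delivery and reach guarantees, and a direct rounding gives exactness. The revenue guarantee is a separate matter that holds for every plan. It follows from any bound on the worst-case CVaR, or from the formula in Proposition 1.

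## Appendix. Proofs

### A.1. Proof of Lemma 1

Drop the subscript $v$. Since $\varphi\ge1$, the function $\rho$ is convex and nonnegative. Hence $\rho^s$ is convex for $s=0$ and for $s\ge1$. By Assumption 2, both functions $f(s^\pm,\cdot)$ are concave, and so is their convex combination $F(\eta,\cdot)$.

A concave function lies above a secant line between the two nodes and below it elsewhere. The point $p$ lies in the $k$th interval and in the interior of no other. Therefore
$$h^k(\eta,p)\le F(\eta,p)\le h^l(\eta,p)\qquad\text{for all }l\ne k.$$

Since $\rho\in[0,1]$, the function $f$ is concave and nondecreasing in $s$. Concavity gives $F(\eta,p)\le f(\mu+\hat s\eta,p)$. Monotonicity makes $F$ nondecreasing in $\eta$. Finally, $h^k(\cdot,p)$ is a convex combination of $F(\cdot,\hat p^k)$ and $F(\cdot,\hat p^{k+1})$, so its slope $a^k(p)$ is nonnegative. ∎

### A.2. Proof of Lemma 2

Condition on the values $|\xi_i|$. Replacing $d_i$ by $d_i|\xi_i|$ can only decrease $H$. By symmetry, it therefore suffices to show that
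$$\Pr\{\boldsymbol d^\top\boldsymbol\sigma>H(\boldsymbol d,\Gamma)\}\le g(n,\Gamma)\qquad\text{for all }\boldsymbol d\in\mathbb R^n_+,\ \Gamma\ge0.$$
We use induction on $n$. For $n=0$ the event is empty.

If $\Gamma\le1$, the left side is at most $1/2$ by symmetry. Also $g(n,\Gamma)\ge g(n,1)=1/2$, because $\sum_i\sigma_i+2U-1$ is symmetric and has no atoms.

If $\Gamma>1$, let $d_1$ be a largest entry of $\boldsymbol d$, and let $\boldsymbol d'$ consist of the others. Then
$$H(\boldsymbol d,\Gamma)-d_1\ge H(\boldsymbol d',\Gamma-1),\qquad H(\boldsymbol d,\Gamma)+d_1\ge H(\boldsymbol d',\Gamma+1).$$
The first inequality follows by taking $u_1=1$ in (6). The second holds because removing one unit of budget costs at most $d_1$. Conditioning on $\sigma_1$ and applying the induction hypothesis bounds the probability by
$$\tfrac12g(n-1,\Gamma-1)+\tfrac12g(n-1,\Gamma+1)=g(n,\Gamma).$$

Now let $\Gamma=g^{-1}(n,\varepsilon)$. Either $g(n,\Gamma)\le\varepsilon$ or $\Gamma=n$. In the second case $H(\boldsymbol d,\Gamma)=\sum_id_i$, and the event in the lemma is impossible. ∎

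### A.3. Proof of Theorem 1

Fix $\mathbb P\in\mathcal D$.

*Delivery and reach.* If $\boldsymbol d\ge0$, the minimum of $b+\boldsymbol d^\top\boldsymbol\eta$ over $\mathcal F_j(\Gamma)$ is $b-H(\boldsymbol d,\Gamma)$. By Lemma 2, when $\Gamma=g^{-1}(|\mathcal V_j|,\varepsilon')$, the random value $b+\boldsymbol d^\top\boldsymbol\xi$ is at least this minimum with probability at least $1-\varepsilon'$.

Applying this to $\sum_v\varphi(\mu_v+\hat s_v\eta_v)p_{vj}$ shows that (4) implies (2).

Apply it next to $\sum_vh_v^{k_v}(\eta_v,p_{vj})$, where $k_v$ is the index from Lemma 1. By that lemma, this affine function has nonnegative slopes, and its minimum over $\mathcal F_j(\Gamma_j^r)$ is $Q_j(\boldsymbol p)$. Its value at $\boldsymbol\xi$ is at most $\sum_vf_v(\tilde s_v,p_{vj})$. Thus (5) implies (3).

*Revenue.* Given $\boldsymbol\xi$, draw independent signs $\sigma_v$ with means $\xi_v$. Unconditionally, these signs are independent and uniform. Since $\ell$ is convex, Jensen's inequality gives
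$$\mathbb E(\ell(\boldsymbol\xi)-z)^+\le\mathbb E(\ell(\boldsymbol\sigma)-z)^+\qquad\text{for all }z.\tag{11}$$

Let $\tau>T/\varepsilon\ge T_0/\varepsilon$. By (8), some $z$ satisfies $\mathbb E(\ell(\boldsymbol\sigma)-z)^+<\varepsilon(\tau-z)$, and in particular $\tau>z$. Markov's inequality and (11) yield $\mathbb P\{\ell(\boldsymbol\xi)>\tau\}<\varepsilon$. Letting $\tau$ decrease to $T/\varepsilon$ gives $\mathbb P\{\ell(\boldsymbol\xi)>T/\varepsilon\}\le\varepsilon$. This is (1) with $t=C-T/\varepsilon$.

For the last assertion, note that $\mathbb E\,\boldsymbol x(\boldsymbol\sigma)=0$ and $\mathbb E\,\boldsymbol x(\boldsymbol\sigma)\boldsymbol x(\boldsymbol\sigma)^\top=\boldsymbol\Sigma$. Averaging (9) over $\boldsymbol\sigma$ shows that every certificate satisfies
$$\varepsilon z+\psi+\langle\boldsymbol\Sigma,\boldsymbol X\rangle\ge\varepsilon z+\mathbb E(\ell(\boldsymbol\sigma)-z)^+\ge T_0.$$
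The infimum over any set of certificates is therefore at least $T_0$. ∎

### A.4. Proof of Proposition 1

We use the inequality of McDiarmid (1989). If $Y$ is a function of independent variables and changing the $v$th variable changes $Y$ by at most $\delta_v$, then for $u>0$,
$$\mathbb P\{Y\le\mathbb EY-u\}\le\exp\Big(-2u^2\big/\sum_v\delta_v^2\Big).$$

Let $Y=\sum_w\min(c_w+x_w(\boldsymbol\xi),B_w)$ be the revenue. We have $\min(a,B)=(a+B-|a-B|)/2$, $\mathbb Ex_w=0$, and $\mathbb Ex_w^2\le\Sigma_{ww}$. The Cauchy–Schwarz inequality then gives
$$\mathbb EY\ge\frac12\sum_w\Big[c_w+B_w-\sqrt{(c_w-B_w)^2+\Sigma_{ww}}\Big].$$

We may take $\delta_v=2\sum_w\kappa_{vw}$, so that $\sum_v\delta_v^2=4\cdot\mathbf 1^\top\boldsymbol\Sigma\mathbf 1$. If this number is zero, $Y$ is constant and (1) is immediate. Otherwise, the choice $u=\sqrt{2\ln(1/\varepsilon)\,\mathbf 1^\top\boldsymbol\Sigma\mathbf 1}$ gives $\mathbb P\{Y<t^\circ\}\le\varepsilon$. Constraints (2) and (3) were established in Section A.3. ∎

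### A.5. Proof of Theorem 2

Let $(\boldsymbol y,\boldsymbol\Delta)$ be feasible for (10). Write $\Delta_v^l=y_v^l\eta_v^l$ with $\eta_v^l\in[-1,0]$, and put $\eta_v=\sum_l\Delta_v^l$. Then $\boldsymbol\eta\in\mathcal F_j(\Gamma)$. By Lemma 1,
$$\sum_l\big(a_v^l\Delta_v^l+b_v^ly_v^l\big)=\sum_ly_v^l\,h_v^l(\eta_v^l,p_{vj})\ \ge\ \sum_ly_v^l\,h_v^{k_v}(\eta_v^l,p_{vj})=a_v^{k_v}\eta_v+b_v^{k_v}.$$

Conversely, any $\boldsymbol\eta\in\mathcal F_j(\Gamma)$ gives a feasible point of (10): set $y_v^{k_v}=1$ and $\Delta_v^{k_v}=\eta_v$, and set all other variables to zero. This point has binary $\boldsymbol y$ and objective value $\sum_v(a_v^{k_v}\eta_v+b_v^{k_v})$.

The value of (10) is therefore the minimum of this affine function over $\mathcal F_j(\Gamma)$, and it is attained with binary $\boldsymbol y$. That minimum equals $Q_j(\boldsymbol p)$ by Lemma 1, and it equals the stated formula by (6). ∎

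## References

Ardestani-Jaafari A, Delage E (2016) Robust optimization of sums of piecewise linear functions with application to inventory problems. *Oper. Res.* 64(2):474–494.

Bertsimas D, Sim M (2004) The price of robustness. *Oper. Res.* 52(1):35–53.

Deza A, Huang K, Metel MR (2015) Chance constrained optimization for targeted internet advertising. *Omega* 53:90–96.

Dzindzalieta D, Juškevičius T, Šileikis M (2012) Optimal probability inequalities for random walks related to problems in extremal combinatorics. *SIAM J. Discrete Math.* 26(2):828–837.

Gorissen BL, den Hertog D (2013) Robust counterparts of inequalities containing sums of maxima of linear functions. *Eur. J. Oper. Res.* 227(1):30–43.

Madansky A (1959) Bounds on the expectation of a convex function of a multivariate random variable. *Ann. Math. Statist.* 30(3):743–746.

McDiarmid C (1989) On the method of bounded differences. *Surveys in Combinatorics, 1989*, 148–188 (Cambridge University Press, Cambridge).

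Nemirovski A, Shapiro A (2006) Convex approximations of chance constrained programs. *SIAM J. Optim.* 17(4):969–996.

Postek K, Ben-Tal A, den Hertog D, Melenberg B (2018) Robust optimization with ambiguous stochastic constraints under mean and dispersion information. *Oper. Res.* 66(3):814–833.

Rockafellar RT, Uryasev S (2000) Optimization of conditional value-at-risk. *J. Risk* 2(3):21–41.

Scarf H (1958) A min-max solution of an inventory problem. *Studies in the Mathematical Theory of Inventory and Production*, 201–209 (Stanford University Press, Stanford, CA).

Shen H, Li Y, Chen Y, Pan K (2021) Integrated ad delivery planning for targeted display advertising. *Oper. Res.* 69(5):1409–1429.

Turner J (2012) The planning of guaranteed targeted display advertising. *Oper. Res.* 60(1):18–33.

Zymler S, Kuhn D, Rustem B (2013) Distributionally robust joint chance constraints with second-order moment information. *Math. Programming* 137(1-2):167–198.
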